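\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\RUM}{\mathcal{P}_{\mathrm{RUM}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rad}{\mathrm{rad}}
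\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\sP}{\widehat s_{\mathrm{P}}}
\newcommand{\sB}{\widehat s_{\mathrm{B}}}

\begin{document}

\title{The Price of Item Coverage: Offline Assortment Learning\\ under Arbitrary Random Utility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study offline assortment optimization over $N$ items when customers follow an arbitrary random utility model. Existing regret bounds of this generality need the optimal assortment itself to appear in the data, which can take exponentially many records. Under the multinomial logit model it is enough to observe its items, and Dong et al.\ (2025) asked whether such item coverage extends to broader models. We answer this question for the class of all random utility models. Marginal item coverage fails even with infinite data, but a conditional version suffices. Suppose that the presence of each item, given the others, agrees with the optimal assortment with probability at least $\rho$. For fixed $\rho$, pessimism then attains regret $\varepsilon$ from $N^{O(\ell+\log(1/\varepsilon))}$ records, up to the revenue from customers who prefer more than $\ell$ logged items to their choice from the optimal assortment. Neither the form of the choice model nor the logging policy needs to be known. Both terms in the exponent are necessary, and we find the exact constant in the second. For fixed $\ell$, the minimax sample size is $N^{(2+o(1))\log\varepsilon/\log(1-\rho)}$, and the $2$ becomes $1$ when items are logged independently.
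\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who must decide which of $N$ items to display rarely has a trustworthy model of its customers. What it has is a log of past assortments and of the one item, if any, that each customer bought. The basic behavioral assumption of the field is that customers follow a random utility model (RUM). This class contains the multinomial logit (MNL), latent class logit (LCL), nested logit (NL), probit and Markov chain models. We ask how much data is needed to find a near-optimal assortment under an arbitrary RUM, when the log covers the optimal assortment $s^\star$ item by item but may never contain it.

Two kinds of guarantee are known. The PASTA framework of Dong et al.~\cite{dong2025} applies to general choice models, but its regret bound scales with $\pi_S(s^\star)^{-1/2}$, where $\pi_S(s^\star)$ is the probability of logging exactly $s^\star$. This probability can be tiny. Even if the seller always plans to offer $s^\star$, independent stockouts at a rate of ten percent reduce it to $0.9^{|s^\star|}$. Han et al.~\cite{han2025} need only that each item of $s^\star$ is logged often, but their method rests on a special property of MNL: the odds of an item against no purchase do not depend on the rest of the assortment. Dong et al.\ close their paper by asking how to extend item coverage to broader models within one framework.

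There are reasons to expect a negative answer. A RUM has $(N+1)!$ parameters, and Sturt~\cite{sturt2025} shows that natural logs can fail to certify any improvement on past assortments. In Section~\ref{sec:example}, every half of the items is logged together and the regret still does not vanish.

We show that the answer is positive once item coverage is read \emph{conditionally}. We ask that, given the status of all other items, each item agrees with $s^\star$ with probability at least $\rho$. This holds under random stockouts, softmax policies, and any policy followed by a small random perturbation. One further quantity matters. If a customer prefers many logged items to everything in $s^\star$, those items mask her choice from $s^\star$. We write $\cM_\ell$ for the revenue that is masked by more than $\ell$ items. In the stockout example, $\cM_0=0$. For fixed $\rho$, we prove that $N^{O(\ell+\log(1/\varepsilon))}$ records give regret $\cM_\ell+\varepsilon$ under every RUM and every feasibility constraint. For fixed $\ell$, over the instances with $\cM_\ell=0$, the minimax sample size is
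\begin{equation}\label{eq:headline}
N^{(2+o(1))\,d_\varepsilon},\qquad d_\varepsilon=\frac{\log(1/\varepsilon)}{\log(1/(1-\rho))},
\end{equation}
and it is $N^{(1+o(1))d_\varepsilon}$ when items are logged independently. Theorem~\ref{thm:minimax} gives the precise statement.

The proof rests on a representation of revenue that holds for all rankings at once. Inclusion--exclusion expresses the effect of adding the missing items of $s^\star$ to a logged assortment, but it has exponentially many terms. We truncate it at a random order below $d$. Under item coverage, a customer's $m$ favorite items in $s^\star$ are all missing with probability at most $(1-\rho)^m$. Against these weights, the truncation errors are the Taylor coefficients of $(1-\rho)^d$ times the $d$-th power of a M\"obius map of the unit disk. The same power also yields two customer populations that the log cannot distinguish, which is why the upper and lower bounds match.

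\noindent{\bf Major Contributions.} (1) We prove that PASTA succeeds under conditional item coverage for every RUM. At fixed accuracy and masking depth, its data requirement drops from exponential to polynomial in $N$. We also prove a version for logs of fixed-size assortments. (2) We give a second pessimistic rule and matching lower bounds, which together establish \eqref{eq:headline}. The rule needs no knowledge of $\rho$, $\ell$ or the logging policy. (3) We show that marginal coverage cannot replace conditional coverage, and that seeing through $\ell$ masking items costs $N^{\Omega(\ell)}$ records.

\noindent{\bf Paper Organization.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} defines the problem and the coverage condition. Section~\ref{sec:pess} gives the two rules and their regret bounds. Section~\ref{sec:app} treats particular models and logs, and then minimax optimality. Proofs not given in the text are in the appendices.

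\section{Related Work}\label{sec:related}

\noindent{\bf Offline Assortment Optimization.} The closest works are \cite{dong2025} and \cite{han2025}, and we take the max-min rule and its basic regret decomposition from the former. Item coverage has since been extended to robust~\cite{lu2026} and contextual~\cite{zhang2026} problems, in both cases with data generated by an MNL model. These papers obtain $n^{-1/2}$ rates with polynomial constants. Our lower bounds show that such rates are impossible over all RUMs.

\noindent{\bf Nonparametric Choice Models.} Farias et al.~\cite{farias2013} proposed evaluating an assortment by its worst revenue over all RUMs consistent with past sales, and Sturt~\cite{sturt2025} studied when optimizing this quantity has any value. Theorem~\ref{thm:pasta} and Lemma~\ref{lem:valid} give conditions under which a finite-sample version of that approach is near-optimal. Chierichetti et al.~\cite{chierichetti2024} show that complete information on assortments of size up to $\Theta(\sqrt N)$ is necessary and sufficient to predict all choices to constant error. There are superpolynomially many such assortments. Susan et al.~\cite{susan2022} use inclusion--exclusion to learn a RUM from actively chosen assortments. In our setting the learner has no control over the log.

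\noindent{\bf Optimization from Samples.} With equal prices, the revenue of a RUM is a coverage function. Such functions can be learned on average under the uniform distribution~\cite{feldman2014}, but in general they cannot be optimized from polynomially many samples~\cite{balkanski2017}. Constant-factor approximations are known, under assumptions on the sampling distribution, when each sample reveals all covered elements~\cite{chen2020}. We observe one purchase per record, allow arbitrary prices, and seek small additive regret.

\noindent{\bf Extrapolation and Weighting.} Several of our tools come from other problems. Binomial truncation of an alternating series is used to predict unseen species~\cite{efron1976,orlitsky2016}. M\"obius maps and extremal power series determine the complexity of population recovery~\cite{moitra2013,polyanskiy2017,de2017}. For independent logs, our weights are a smoothed form of the pseudoinverse estimators for slates~\cite{swaminathan2017} and for network interference~\cite{cortez2023}. Those estimators are designed for outcomes of low degree, which we do not assume. Choosing weights to minimize worst-case bias plus noise is the idea of minimax linear estimation~\cite{donoho1994,hirshberg2021}.

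\section{Offline Assortment Optimization under Item Coverage}\label{sec:setup}

\subsection{Offline Assortment Optimization}

The items are $[N]=\{1,\dots,N\}$ with $N\ge2$, and $0$ denotes no purchase. Item $a$ earns a known revenue $r(a)\in[0,1]$, and $r(0)=0$. Let $\Sigma$ be the set of strict rankings of $\{0,\dots,N\}$. A customer with ranking $\sigma$ who is offered $S\subseteq[N]$ chooses the top element $c_\sigma(S)$ of $S\cup\{0\}$. The class $\RUM$ of random utility models consists of the choice probabilities
\[
p_\mu(a|S)=\mu\{\sigma:c_\sigma(S)=a\},
\]
where $\mu$ is any distribution on $\Sigma$~\cite{block1960}. The true model is $p_0=p_{\mu_0}$. If several distributions represent $p_0$, any of them may serve as $\mu_0$.

Write $\cV(s;p)=\sum_a r(a)p(a|s)$ and $\cV_0(s)=\cV(s;p_0)$. The seller chooses from an arbitrary known family $\bbS$ of nonempty assortments. With $s^\star\in\argmax_{s\in\bbS}\cV_0(s)$, the regret of $\widehat s$ is $\cR(\widehat s)=\cV_0(s^\star)-\cV_0(\widehat s)$. The data are $n$ i.i.d.\ records $(S_t,A_t)$, where $S_t$ follows an unknown distribution $\pi_S$ on subsets of $[N]$ and $A_t\sim p_0(\cdot|S_t)$. Logged assortments need not belong to $\bbS$.

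\subsection{An Example of Insufficient Marginal Coverage}\label{sec:example}

Let $N$ be odd and let every nonempty assortment be feasible. The items in $G=[N-1]$ earn $1$. Item $N$ is a discount item that earns $1/2$, and every customer ranks it first. Each logged assortment contains a uniformly random half of $G$, and contains item $N$ according to a fair coin. Thus every item is logged half the time, and every half of $G$ is logged together.

Consider two populations. In the first, $3/5$ of the customers accept one substitute for item $N$, drawn uniformly from $G$. In the second, $2/5$ of the customers accept two substitutes, drawn independently and uniformly from $G$. The other customers accept none. If item $N$ is absent and a fraction $z$ of $G$ is missing, the no-purchase probabilities are
\[
F_+(z)=\tfrac25+\tfrac35z\qquad\text{and}\qquad F_-(z)=\tfrac35+\tfrac25z^2 ,
\]
and purchases are uniform over the offered items. Since $F_+(1/2)=F_-(1/2)$, the two populations generate the same data. Any assortment containing item $N$ earns $1/2$. The best assortment without it is $G$, which earns $3/5$ in the first population and $2/5$ in the second. So for every $n$, every rule has expected regret at least $1/20$ in one of them.

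The difficulty is that this log never adds an item of $G$ while holding the rest fixed. The following condition requires such variation.

\subsection{Conditional Item Coverage and Masking}

\begin{definition}[Item Coverage]\label{def:cov}
Let $\gamma,\rho\in(0,1]$. We say that $\pi_S$ \emph{$(\gamma,\rho)$-covers} $s$ if there is a probability distribution $\nu$, called a \emph{witness}, such that $\pi_S\ge\gamma\nu$ and, for $S\sim\nu$ and every $j\in[N]$,
\[
\nu\big(j\notin S\triangle s\;\big|\;S\setminus\{j\}\big)\ge\rho\quad\text{almost surely}.
\]
The coverage is \emph{independent} if $\nu$ is a product distribution.
\end{definition}

Here $\triangle$ is the symmetric difference, so $j\notin S\triangle s$ means that $S$ and $s$ agree about item $j$. Throughout, $q=1-\rho$. The condition on $\nu$ is equivalent to
\begin{equation}\label{eq:flip}
\nu(S)\le(q/\rho)\,\nu(S\triangle\{j\})\qquad\text{for all $S$ and all }j\in S\triangle s .
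\end{equation}
It holds in each of the following cases.
\begin{itemize}
\item \emph{Coverage at optimum}, as in \cite{dong2025}. Take $\nu$ to be the point mass at $s^\star$, $\gamma=\pi_S(s^\star)$ and $\rho=1$.
\item \emph{Stockouts.} The seller plans $s$ with probability $\gamma$. Each planned item is in stock with probability at least $\rho$, given the status of the others.
\item \emph{Perturbed policies.} Any policy proposes an assortment, and the status of each item is then flipped independently with probability $\rho\le1/2$. This $(1,\rho)$-covers every $s$.
\item \emph{Softmax policies.} If $\pi_S(S)\propto e^{f(S)}$ and changing one item changes $f$ by at most $\beta$, then $\pi_S$ covers every $s$ with $\gamma=1$ and $\rho=1/(1+e^\beta)$.
\end{itemize}
In the last three cases, $\pi_S(s)$ can be exponentially small in $N$.

Offering an item reveals nothing about it if the customer always buys something else. For example, if all customers rank the same $N/2$ worthless items first, a uniformly random log almost never shows a purchase of any other item. We measure this effect as follows.

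\begin{definition}[Masked Revenue]\label{def:mask}
Let $D_\sigma(s,S)$ be the number of items of $S$ that $\sigma$ ranks above $c_\sigma(s)$. All of them lie outside $s$. For an integer $\ell\ge0$ and a witness $\nu$, define
\begin{align*}
\theta_{s,\ell,\nu}(\sigma)&=r(c_\sigma(s))\,\nu\{S:D_\sigma(s,S)\le\ell\},\\
\cM_\ell(s)&=\cV_0(s)-\bbE_{\mu_0}\theta_{s,\ell,\nu}=\bbE_{\mu_0\times\nu}\big[r(c_\sigma(s))\one\{D_\sigma(s,S)>\ell\}\big].
\end{align*}
\end{definition}

If $|S\setminus s|\le\ell$ almost surely under $\nu$, then $\cM_\ell(s)=0$ for every RUM. In particular, $\cM_0=0$ under stockouts and under coverage at optimum. Section~\ref{sec:logit} bounds $\cM_\ell$ for other logs.

\section{Pessimistic Assortment Learning}\label{sec:pess}

\paragraph{Notations} Suppose that $\pi_S$ $(\gamma,\rho)$-covers $s$, and let $K=|s|$. For integers $d\ge1$ and $\ell\ge0$, put
\[
\zeta_d=3\rho^{-1/4}\sqrt d\,q^d,\qquad
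\Gamma=\Big(\frac K\rho\Big)^{d}\Big(\frac N\rho\Big)^{\ell},\qquad
\cC=\begin{cases}\Gamma/\gamma&\text{for independent coverage},\\ \Gamma^2/\gamma&\text{otherwise}.\end{cases}
\]
For a function $f(S,a)$, let $\|f\|^2=\bbE_{S\sim\pi_S}\sum_af(S,a)^2$, with inner product $\langle\cdot,\cdot\rangle$. For $\delta\in(0,1)$, let $\Lambda=(N+1)\log(N+1)+\log(4/\delta)$.

\subsection{General Regret Guarantees}

Given an uncertainty set $\Omega_n$ of choice models, PASTA~\cite{dong2025} selects
\[
\sP\in\argmax_{s\in\bbS}\ \inf_{p\in\Omega_n}\cV(s;p).
\]
Its regret is small if no model that fits the data can greatly undervalue $s^\star$. A change of measure proves this at the cost $1/\pi_S(s^\star)$. The next lemma replaces that cost by $\cC$.

\begin{lemma}\label{lem:transfer}
If $\pi_S$ $(\gamma,\rho)$-covers $s$, then for all $p\in\RUM$, $d\ge1$ and $\ell\ge0$,
\[
\cV_0(s)-\cV(s;p)\le\cM_\ell(s)+2\zeta_d+\sqrt{\cC}\,\|p-p_0\|.
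\]
\end{lemma}

\begin{proof}
Write $\theta=\theta_{s,\ell,\nu}$. Theorem~\ref{thm:main} in Appendix~\ref{app:main} constructs a function $w$ with $\|w\|^2\le\cC$ such that $|\bbE_{\pi_S}w(S,c_\sigma(S))-\theta(\sigma)|\le\zeta_d$ for every $\sigma$. Averaging over $\sigma$ gives $|\langle w,p_\mu\rangle-\bbE_\mu\theta|\le\zeta_d$ for every $\mu$. For $p=p_\mu$ we have $\cV(s;p)\ge\bbE_\mu\theta$, so
\[
\cV_0(s)-\cM_\ell(s)-\cV(s;p)\le\bbE_{\mu_0}\theta-\bbE_\mu\theta\le2\zeta_d+\langle w,p_0-p\rangle .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Only the masked revenue of the true model appears in the bound. The competing model $p$ may be masked arbitrarily, because its masked customers can only add to its revenue. This one-sided control is all that pessimism needs.

\begin{theorem}\label{thm:pasta}
Suppose that
\begin{equation}\label{eq:valid}
p_0\in\Omega_n\subseteq\RUM\qquad\text{and}\qquad\sup_{p\in\Omega_n}\|p-p_0\|^2\le\alpha .
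\end{equation}
Then for every $(\gamma,\rho)$-covered $s\in\bbS$ and all $d\ge1$, $\ell\ge0$,
\[
\cV_0(s)-\cV_0(\sP)\le\cM_\ell(s)+2\zeta_d+\sqrt{\cC\alpha}.
\]
\end{theorem}

\begin{proof}
We have $\cV_0(\sP)\ge\inf_{\Omega_n}\cV(\sP;p)\ge\inf_{\Omega_n}\cV(s;p)$. Now apply Lemma~\ref{lem:transfer}.
\end{proof}

Taking $s=s^\star$ bounds the regret. If $s^\star$ is not covered, the rule still competes with every assortment that is. The parameters $d$ and $\ell$ appear only in the analysis.

\subsection{Validity of Uncertainty Set}

We have $\|p-p_0\|^2\le8H^2(p,p_0)$, where $H^2(p,p_0)=\frac12\|\sqrt p-\sqrt{p_0}\|^2$ is the averaged squared Hellinger distance. So \eqref{eq:valid} follows from the validity condition that \cite[Assumption~1(III)]{dong2025} imposes on likelihood ratio sets, for any family of RUMs. We can also dispense with a parametric family. Let
\begin{equation}\label{eq:brier}
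\begin{aligned}
\widehat Q(p)&=\frac1n\sum_{t=1}^n\sum_{a=0}^N\big(p(a|S_t)-\one\{A_t=a\}\big)^2,\\
\Omega_n&=\Big\{p\in\RUM:\widehat Q(p)\le\min_{\RUM}\widehat Q+6\sqrt{\Lambda/n}\Big\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta$, the set \eqref{eq:brier} satisfies \eqref{eq:valid} with $\alpha=12\sqrt{\Lambda/n}$.
\end{lemma}

\subsection{Pessimism with Balancing Weights}

With the set \eqref{eq:brier}, Theorem~\ref{thm:pasta} needs roughly $\cC^2$ records. We reduce this to roughly $\cC$ by estimating the unmasked revenue directly. The witness is unknown, so we search over empirical approximations to it.

A \emph{candidate} is a tuple $\iota=(s,\ell,R_1,\dots,R_k)$ with $s\in\bbS$, $0\le\ell\le N$, $1\le k\le n$ and $R_1,\dots,R_k\subseteq[N]$. Let $\theta_\iota$ be the function $\theta_{s,\ell,\nu}$ with $\nu$ replaced by the empirical distribution of $R_1,\dots,R_k$. For a weight matrix $W\in\bbR^{n\times(N+1)}$ with Frobenius norm $\|W\|_F$, define
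\[
\rad_\iota(W)=\max_{\sigma\in\Sigma}\Big|\frac1n\sum_{t=1}^nW_{t,c_\sigma(S_t)}-\theta_\iota(\sigma)\Big|+\frac{2\sqrt{k\Lambda}}n\|W\|_F .
\]
Fix a minimizer $W^\iota$ of this continuous and coercive function, using only $S_1,\dots,S_n$, and set
\[
\LCB_\iota=\frac1n\sum_{t=1}^nW^\iota_{t,A_t}-\rad_\iota(W^\iota).
\]
The rule returns the assortment $\sB$ of a candidate with the largest $\LCB_\iota$. Its only parameter is $\delta$.

\begin{theorem}\label{thm:balance}
For every RUM, every $(\gamma,\rho)$-covered $s\in\bbS$ and all $d\ge1$, $\ell\ge0$,
\[
\bbE\big[\cV_0(s)-\cV_0(\sB)\big]\le\cM_\ell(s)+2\zeta_d+24\Big(\frac{\Lambda^2\cC}n\Big)^{1/4}+\delta .
\]
\end{theorem}

Since $\zeta_d\le3\rho^{-3/4}e^{-\rho d/2}$, we obtain the following sample size.

\begin{corollary}\label{cor:sample}
Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/4$. Let $d$ be the least positive integer with $\zeta_d\le\varepsilon/4$, so that $d\le\lceil\frac2\rho\log\frac{12}{\rho\varepsilon}\rceil$. If $s^\star$ is $(\gamma,\rho)$-covered and
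\[
n\ge\frac{96^4\Lambda^2}{\gamma\varepsilon^4}\Big(\frac N\rho\Big)^{2(d+\ell)},
\]
then $\bbE\cR(\sB)\le\cM_\ell(s^\star)+\varepsilon$. Under independent coverage, $2(d+\ell)$ can be replaced by $d+\ell$.
\end{corollary}

\begin{remark}
These are statistical guarantees, and we do not claim that either rule runs in polynomial time. Assortment optimization under a RUM is NP-hard to approximate even when the model is known~\cite{aouad2018}.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Mixed Logit and Nested Logit Models}\label{sec:logit}

We first bound the masked revenue when the log contains many items outside $s$. Write $v(T)=\sum_{j\in T}v_j$. A mixed logit model has $p_0(j|T)=\bbE[v_j/(1+v(T))]$ for $j\in T$, where $v\in(0,\infty)^N$ has an arbitrary distribution. This includes MNL, and LCL with any number of classes. An NL model has nests $G_k$ that partition $[N]$, weights $v_j>0$ and dissimilarities $\lambda_k\in(0,1]$. Its choice probabilities are
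\[
p_0(j|T)=\frac{v_j\,v(T\cap G_k)^{\lambda_k-1}}{1+U(T)}\quad(j\in T\cap G_k),\qquad U(T)=\sum_kv(T\cap G_k)^{\lambda_k}.
\]

\begin{theorem}\label{thm:mask}
Let $S\sim\nu$.
\begin{enumerate}
\item[(i)] For every RUM, $\cM_\ell(s)\le(\ell+1)^{-1}\sum_{j\notin s}\nu(j\in S)\,p_0(j|s\cup\{j\})$.
\item[(ii)] For a mixed logit model, represented by Gumbel utilities, suppose that $v(S\setminus s)\le C_v(1+v(s))$ almost surely. Then $\cM_\ell(s)\le\big(C_v/(1+C_v)\big)^{\ell+1}$.
\item[(iii)] For an NL model, suppose that all $\lambda_k\ge\lambda$ and that $U(S\setminus s)\le C_v(1+U(s))$ almost surely. Then $\cM_\ell(s)\le2C_v(\ell+1)^{-\lambda}$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\gamma$, $\rho$ and $C_v$, Corollary~\ref{cor:sample} gives regret $\varepsilon$ from $N^{O(\log(1/\varepsilon))}$ records under any mixing distribution. Under NL, it gives a polynomial sample size for fixed $\varepsilon$ and $\lambda$. The learner needs to know neither the classes nor the nests.

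\subsection{Logs of Fixed Size}

A log whose assortments all have size $K$ cannot add an item without dropping another. For such logs we replace single changes by swaps. Let $|s|=K$, and suppose that $\pi_S\ge\gamma\nu$ for a distribution $\nu$ on $K$-element sets that satisfies, for some $\kappa\ge1$ and $\rho\in(0,1]$,
\begin{equation}\label{eq:swap}
\begin{aligned}
\nu(S)&\le\kappa\,\nu\big((S\cup\{i\})\setminus\{j\}\big)&&\text{for all $S$, $i\in s\setminus S$ and $j\in S\setminus s$},\\
\nu\{S\cap I=\emptyset\}&\le(1-\rho)^{|I|}&&\text{for all }I\subseteq s .
\end{aligned}
\end{equation}
Uniformly random $K$-element sets satisfy \eqref{eq:swap} for every such $s$, with $\kappa=1$ and $\rho=K/N$.

\begin{theorem}\label{thm:swap}
Assume \eqref{eq:valid} and \eqref{eq:swap}, with $s\in\bbS$, and define $\cM_\ell(s)$ using $\nu$. For all $\eta\in(0,1)$, $d\ge1$ and $\ell\ge0$,
\[
\cV_0(s)-\cV_0(\sP)\le\cM_\ell(s)+(\ell+2)\eta+\frac4\rho e^{-\rho\eta d/2}+2(\kappa N^2)^d\sqrt{K\alpha/\gamma}.
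\]
\end{theorem}

Take $\eta$ of order $\varepsilon/(\ell+1)$ and $d$ of order $\frac{\ell+1}{\rho\varepsilon}\log\frac2{\rho\varepsilon}$. By Lemma~\ref{lem:valid}, a number of records polynomial in $N$ again gives regret $\cM_\ell+\varepsilon$ when the other parameters are fixed.

\subsection{Minimax Optimality}

Let $\cI(\gamma,\rho,\ell)$ be the class of instances $(\bbS,r,\pi_S,\mu_0)$ on $N$ items in which some optimal assortment $s^\star$ is $(\gamma,\rho)$-covered by a witness for which $\cM_\ell(s^\star)=0$. Let $\cI_{\rm ind}(\gamma,\rho,\ell)$ be the subclass in which this witness is a product distribution. Let $n^\star(\varepsilon)$ and $n^\star_{\rm ind}(\varepsilon)$ be the least sample sizes at which some rule has expected regret at most $\varepsilon$ throughout the respective class.

Our lower bounds hold for randomized rules that know $\pi_S$, and for unconstrained problems. The first concerns the decision from Section~\ref{sec:example}, whether to keep a discount item, now with a stockout log.

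\begin{theorem}\label{thm:lower}
Let $\rho\in(0,1)$ and $d\ge1$. In each of the following cases, every rule has expected regret at least $\rho^{1/4}q^d/(384\sqrt d)$ on some instance of the class.
\begin{enumerate}
\item[(i)] The class is $\cI_{\rm ind}(\frac12,\rho,0)$, and $n\le\frac12\big(\rho^2(N-1)/d\big)^d$.
\item[(ii)] The class is $\cI(\frac12,\rho,0)$, $N-1\ge4d/q$, and $n\le\frac12\big(\rho(N-1)/(4d^2)\big)^{2d}$.
\end{enumerate}
\end{theorem}

The second shows that the exponent must grow linearly in $\ell$, even for constant regret and a uniformly random log.

\begin{theorem}\label{thm:lowermask}
There is a universal constant $c>0$ with the following property. If $k\ge1$ and $1\le n\le\frac12\big((N-2)/(4k)\big)^{k/2}$, then every rule has expected regret at least $c$ on some instance in $\cI_{\rm ind}(1,\frac12,11k+1)$.
\end{theorem}

Combining these with Corollary~\ref{cor:sample} gives our main result.

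\begin{theorem}\label{thm:minimax}
Fix $\rho\in(0,1)$ and $\gamma\in(0,\frac12]$. Let $N\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=N^{o(1)}$, and let $d_\varepsilon$ be as in \eqref{eq:headline}.
\begin{enumerate}
\item[(i)] For every fixed $\ell\ge0$,
\[
n^\star(\varepsilon)=N^{(2+o(1))d_\varepsilon}\qquad\text{and}\qquad n^\star_{\rm ind}(\varepsilon)=N^{(1+o(1))d_\varepsilon}.
\]
\item[(ii)] If $\rho\le\frac12$ and $\ell\le N^{o(1)}$ is allowed to grow, both quantities are $N^{\Theta(\ell+\log(1/\varepsilon))}$.
\end{enumerate}
The rule $\sB$ attains all of these bounds.
\end{theorem}

In this regime, reducing the regret by a factor $1-\rho$ costs a factor of about $N^2$ in data. It costs a factor of about $N$ if the items are logged independently.

\section{Conclusion}

Item coverage extends from MNL to all random utility models, provided that it holds conditionally and that masked revenue is accounted for. The sample size is polynomial in $N$ at any fixed accuracy and masking depth, and we have determined its leading exponent. The exponent is large when $\rho$ or $\varepsilon$ is small. By our lower bounds, reducing it requires further assumptions on the model or on the log. We have not determined the constant that multiplies $\ell$ in the exponent, or the optimal dependence on $\varepsilon$ for logs of fixed size.

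\appendix

\section{Main Technical Theorem: Representation of Unmasked Revenue}\label{app:main}

Let $L\sim\mathrm{Binomial}(d,1-q^2)$, and define
\begin{equation}\label{eq:P}
\tau_k=\bbP(L>k),\qquad P(m)=\sum_{k=0}^{d-1}(-1)^k\tau_k\binom mk .
\end{equation}
This is the identity $\one\{m=0\}=\sum_k(-1)^k\binom mk$, truncated to its first $L$ terms and averaged over $L$. Lemma~\ref{lem:blaschke} shows that
\begin{equation}\label{eq:Perr}
|1-P(0)|+\sum_{m\ge1}q^m|P(m)|\le\zeta_d .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\pi_S$ $(\gamma,\rho)$-covers a nonempty assortment $s$ with witness $\nu$. For all $d\ge1$ and $\ell\ge0$, there is a function $w(S,a)$ with $\|w\|^2\le\cC$ and
\[
\max_{\sigma\in\Sigma}\big|\bbE_{S\sim\pi_S}\,w(S,c_\sigma(S))-\theta_{s,\ell,\nu}(\sigma)\big|\le\zeta_d .
\]
\end{theorem}

\begin{proof}
It suffices to treat $\pi_S=\nu$ and $\gamma=1$. In general, multiply the resulting $w$ by $\nu(S)/\pi_S(S)\le1/\gamma$. This preserves the means and multiplies the squared norm by at most $1/\gamma$.

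\emph{Step 1: Construction.} For $i\in s$, let $\cJ_i$ be the set of pairs $(I,J)$ with
\[
I\subseteq s\setminus\{i\},\quad|I|\le d-1,\qquad J\subseteq[N]\setminus s,\quad|J|\le\ell .
\]
A set of size $x$ has at most $(x+1)^k$ subsets of size at most $k$, so $|\cJ_i|\le K^{d-1}N^\ell$. Write $T_{I,J}=(T\setminus I)\cup J$. If $i\in s\cap T$ and $\nu(T)>0$, set
\begin{equation}\label{eq:w}
w(T,i)=r(i)\sum_{(I,J)\in\cJ_i}(-1)^{|I\setminus T|+|J\cap T|}\,\tau_{|I|}\,\frac{\nu(T_{I,J})+\nu(T_{I,J}\setminus\{i\})}{\nu(T)} .
\end{equation}
Set $w=0$ in all other cases.

\emph{Step 2: Norm.} Let $i\in s\cap T$. The set $T_{I,J}$ is obtained from $T_{I,J}\setminus\{i\}$ by correcting one disagreement with $s$. The set $T$ is obtained from $T_{I,J}$ by correcting at most $|I|+|J|$ more. By \eqref{eq:flip} and $1+q/\rho=1/\rho$,
\begin{equation}\label{eq:ratio}
\nu(T_{I,J})+\nu(T_{I,J}\setminus\{i\})\le\rho^{-1-|I|-|J|}\nu(T)\le\rho^{-d-\ell}\nu(T).
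\end{equation}
Hence $|w(T,i)|\le\Gamma/K$, and $\|w\|^2\le\Gamma^2$.

If $\nu$ is a product distribution, let $\rho_j=\nu(j\notin S\triangle s)\ge\rho$ and $\xi_j(T)=\one\{j\notin T\triangle s\}/\rho_j-1$. On the support of $\nu$, formula \eqref{eq:w} becomes
\[
w(T,i)=\frac{r(i)\one\{i\in T\}}{\rho_i}\sum_{(I,J)\in\cJ_i}\tau_{|I|}\prod_{j\in I\cup J}\xi_j(T).
\]
The $\xi_j$ are independent, with mean zero and variance at most $1/\rho$. So the products are orthogonal, and they are independent of $\one\{i\in T\}$. Therefore $\bbE_\nu w(T,i)^2\le|\cJ_i|\rho^{-d-\ell}\le\Gamma/K$, and $\|w\|^2\le\Gamma$.

\emph{Step 3: Mean.} Fix $\sigma$ and $i\in s$. Let $B_i\subseteq[N]$ be the set of items ranked above $i$, and let $e_i$ indicate that $i$ is ranked above $0$. For $T\ni i$,
\[
\one\{c_\sigma(T)=i\}=e_i\prod_{j\in T}\one\{j\notin B_i\}.
\]
We compute the contribution of one pair $(I,J)$ to $\sum_T\nu(T)w(T,i)\one\{c_\sigma(T)=i\}$. By \eqref{eq:ratio}, the numerator in \eqref{eq:w} vanishes when $\nu(T)=0$. So we may cancel $\nu(T)$ and sum over all $T\ni i$.

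Group these sets by the value $R=T_{I,J}$, which ranges over the sets that contain $J\cup\{i\}$ and avoid $I$. The members of a group are $T=(R\setminus J)\cup I'\cup J'$ with $I'\subseteq I$ and $J'\subseteq J$. The sum over a group factorizes:
\[
\sum_{I'\subseteq I,\,J'\subseteq J}(-1)^{|I\setminus I'|+|J'|}\one\{c_\sigma(T)=i\}=(-1)^{|I|}e_i\one\{I\subseteq B_i\}\one\{R\cap B_i=J\}.
\]
The right side does not change if $i$ is deleted from $R$. Moreover, its indicators already force $R$ to contain $J$ and avoid $I$. Multiplying by $\nu(R)+\nu(R\setminus\{i\})$ and summing over $R$, we find that the contribution of $(I,J)$ is
\[
r(i)e_i(-1)^{|I|}\tau_{|I|}\one\{I\subseteq B_i\}\,\nu\{S\cap B_i=J\}.
\]
Now list the items of $s$ as $i_0,i_1,\dots,i_{K-1}$, from best to worst under $\sigma$. Then $B_{i_m}\cap s=\{i_0,\dots,i_{m-1}\}$. Summing over $(I,J)$ and $i$ gives
\begin{equation}\label{eq:mean}
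\bbE_\nu w(S,c_\sigma(S))=\sum_{m=0}^{K-1}r(i_m)e_{i_m}P(m)\,\nu\big\{i_0,\dots,i_{m-1}\notin S,\ |S\cap B_{i_m}|\le\ell\big\}.
\end{equation}

\emph{Step 4: Error.} The term $m=0$ in \eqref{eq:mean} equals $P(0)\theta_{s,\ell,\nu}(\sigma)$. Indeed, if $e_{i_0}=1$, then $c_\sigma(s)=i_0$ and $|S\cap B_{i_0}|=D_\sigma(s,S)$. If $e_{i_0}=0$, both quantities vanish. For $m\ge1$, applying Definition~\ref{def:cov} to one item at a time gives $\nu\{i_0,\dots,i_{m-1}\notin S\}\le q^m$. The claim follows from \eqref{eq:Perr}.
\end{proof}

\section{Proofs of Theoretical Results}

\subsection{Proof of Lemma~\ref{lem:valid}}

For $\sigma,\sigma'$ drawn independently from $\mu$,
\[
\sum_a\big(p_\mu(a|S)-\one\{A=a\}\big)^2=\bbE_{\sigma,\sigma'}\one\{c_\sigma(S)=c_{\sigma'}(S)\}-2\,\bbE_\sigma\one\{c_\sigma(S)=A\}+1 .
\]
At most $2|\Sigma|^2$ indicator functions of $(S,A)$ occur here. Put $\beta=\sqrt{\Lambda/n}$. By Hoeffding's inequality, all their empirical means are within $\beta$ of their expectations, except with probability $4|\Sigma|^2e^{-2\Lambda}\le\delta$. On this event, $|\widehat Q-Q|\le3\beta$ throughout $\RUM$, where $Q(p)=\bbE\widehat Q(p)$.

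Since $Q(p)-Q(p_0)=\|p-p_0\|^2\ge0$, we get $\widehat Q(p_0)\le\min\widehat Q+6\beta$, so $p_0\in\Omega_n$. For $p\in\Omega_n$, we get $\|p-p_0\|^2\le\widehat Q(p)-\widehat Q(p_0)+6\beta\le12\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:balance}}

We may assume that $n\ge\cC$, since the bound is otherwise trivial. We may also assume that $\ell\le N$, since $\cM_N(s)=0$.

Condition on $S_1,\dots,S_n$. For a candidate $\iota$ with $k$ sets, the variables $W^\iota_{t,A_t}$ are independent, and each is bounded in absolute value by the Euclidean norm of its row. By Hoeffding's inequality,
\[
\Big|\frac1n\sum_tW^\iota_{t,A_t}-\bbE_{\sigma\sim\mu_0}\frac1n\sum_tW^\iota_{t,c_\sigma(S_t)}\Big|\le\frac{2\sqrt{k\Lambda}}n\|W^\iota\|_F
\]
except with probability $2e^{-2k\Lambda}$. The number of candidates with $k$ sets is at most $(N+1)2^{N(k+1)}\le(\delta e^\Lambda/4)^{k+1}$. So the inequality holds for all candidates, except with probability $\sum_{k\ge1}2(\delta/4)^{k+1}\le\delta$. On this event,
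\[
\bbE_{\mu_0}\theta_\iota-2\,\rad_\iota(W^\iota)\le\LCB_\iota\le\bbE_{\mu_0}\theta_\iota\qquad\text{for all }\iota .
\]
The right side is at most the true revenue of the assortment in $\iota$, so $\cV_0(\sB)\ge\max_\iota\LCB_\iota$. Revenues lie in $[0,1]$. Hence, for every fixed candidate $\iota$ with assortment $s$,
\begin{equation}\label{eq:oracle}
\bbE\big[\cV_0(s)-\cV_0(\sB)\big]\le\cV_0(s)-\bbE_{\mu_0}\theta_\iota+2\,\bbE\,\rad_\iota(W^\iota)+\delta .
\end{equation}

Let $k=\lceil\sqrt{n/\cC}\rceil\le n$. Apply Lemma~\ref{lem:max} to $k$ independent draws from $\nu$. It shows that there are sets $R_1,\dots,R_k$ for which $\iota=(s,\ell,R_1,\dots,R_k)$ satisfies
\[
\max_\sigma|\theta_\iota(\sigma)-\theta_{s,\ell,\nu}(\sigma)|\le3\sqrt{\Lambda/k}.
\]
Compare $W^\iota$ with the matrix $W_{t,a}=w(S_t,a)$ given by Theorem~\ref{thm:main}, for which $\bbE\|W\|_F\le\sqrt{n\cC}$. A second use of Lemma~\ref{lem:max}, with envelope $(\sum_aw(S,a)^2)^{1/2}$, gives
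\[
\bbE\,\rad_\iota(W^\iota)\le\bbE\,\rad_\iota(W)\le\zeta_d+3\sqrt{\Lambda/k}+3\sqrt{\Lambda\cC/n}+2\sqrt{k\Lambda\cC/n}.
\]
So the right side of \eqref{eq:oracle} is at most $\cM_\ell(s)+2\zeta_d+9\sqrt{\Lambda/k}+10\sqrt{k\Lambda\cC/n}+\delta$. The theorem follows from $\sqrt{n/\cC}\le k\le2\sqrt{n/\cC}$ and $9+10\sqrt2\le24$. \qed

\section{Proofs of Results in Section~\ref{sec:app}}

\subsection{Proof of Theorem~\ref{thm:mask}}

Write $D=D_\sigma(s,S)$. In each part we use $\cM_\ell(s)\le\bbP(D>\ell)$.

(i) An item $j\notin s$ is ranked above $c_\sigma(s)$ with probability $p_0(j|s\cup\{j\})$. So the sum in the statement is $\bbE D$, and Markov's inequality applies.

(ii) Given $v$ and $S$, the ranking of $S\cup s\cup\{0\}$ is generated by sampling without replacement in proportion to the weights, where $v_0=1$. The event $D>\ell$ requires the first $\ell+1$ draws to lie in $S\setminus s$. Given that the earlier draws did, each draw does so with probability at most $C_v/(1+C_v)$.

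(iii) Form $T$ by keeping each item of $S\setminus s$ independently with probability $1/(\ell+1)$. If $D>\ell$, then with probability at least $1-1/e\ge1/2$ the set $T$ contains an item ranked above $c_\sigma(s)$. In that case $c_\sigma(s\cup T)\in T$. Therefore
\[
\bbP(D>\ell)\le2\,\bbE\sum_{j\in T}p_0(j|s\cup T)\le\frac{2\,\bbE U(T)}{1+U(s)},
\]
where the second step uses $\lambda_k\le1$. By Jensen's inequality, $\bbE[U(T)\,|\,S]\le(\ell+1)^{-\lambda}U(S\setminus s)$. \qed

\subsection{Proof of Theorem~\ref{thm:swap}}

As in Theorem~\ref{thm:pasta}, it suffices to bound $\cV_0(s)-\cV(s;p)$ for $p=p_\mu\in\Omega_n$. For each $K$-element set $S$, fix a perfect matching $E(S)$ between $s\setminus S$ and $S\setminus s$. For $F\subseteq E(S)$, let $S^F$ be the result of swapping the pairs in $F$. Draw $S\sim\nu$ and swap each pair independently with probability $x$. Call the result $S_x$, and define the polynomials
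\[
u_\sigma(x)=\bbE\big[r(c_\sigma(S_x))\one\{c_\sigma(S_x)\in s\}\big],\qquad u(x)=\bbE_{\mu_0}u_\sigma(x)-\bbE_\mu u_\sigma(x)=\sum_ka_kx^k .
\]
As before, $i_0,i_1,\dots$ lists $s$ from best to worst under $\sigma$.

\emph{Values near $x=1$.} We claim that
\[
\theta_{s,\ell,\nu}(\sigma)-(\ell+1)\eta\le u_\sigma(1-\eta)\le r(c_\sigma(s))+\eta .
\]
If $c_\sigma(s)=0$, then $u_\sigma$ and $\theta_{s,\ell,\nu}(\sigma)$ vanish. Otherwise, $i_0\in S_{1-\eta}$ with probability at least $1-\eta$, and then no other item of $s$ is bought. This gives the upper bound. Item $i_0$ is bought as soon as at most $D_\sigma(s,S)+1$ specified pairs are swapped, which gives the lower bound. Consequently,
\begin{equation}\label{eq:endpoint}
\cV_0(s)-\cV(s;p)\le\cM_\ell(s)+(\ell+2)\eta+u(1-\eta).
\end{equation}

\emph{Low-order coefficients.} Let $\psi(T)=\sum_{i\in s}r(i)(p_0(i|T)-p(i|T))$. Then $u(x)=\bbE\psi(S_x)$, and $\bbE_\nu|\psi|\le\sqrt{K\alpha/\gamma}$ by the Cauchy--Schwarz inequality. Expanding in $x$ gives
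\[
a_k=\sum_S\nu(S)\sum_{F\subseteq E(S),\,|F|=k}\ \sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\psi(S^{F'}).
\]
By \eqref{eq:swap}, $\nu(S)\le\kappa^k\nu(S^{F'})$. The set $S$ is determined by $S^{F'}$ and $F'$, and there are at most $(2K(N-K))^k\le N^{2k}$ pairs $(F,F')$. So $|a_k|\le(\kappa N^2)^k\bbE_\nu|\psi|$, and
\[
\sum_{k<d}|a_k|\le\Delta:=(\kappa N^2)^d\sqrt{K\alpha/\gamma}.
\]

\emph{A bound in the complex plane.} Fix $S$ and $\sigma$. The event $c_\sigma(S_x)=i_m$ is impossible unless $i_0,\dots,i_{m-1}\notin S$. When it is possible, it says that the $m$ pairs containing these items are not swapped and that certain other pairs are. Its probability is then $(1-x)^mx^b$ for some integer $b\ge0$.

Let $\mathbb D$ be the closed complex disk with diameter $[-\rho/2,1]$. On $\mathbb D$ we have $|x|\le1$ and $q|1-x|\le1-\rho/2$. The second line of \eqref{eq:swap} thus gives $|u_\sigma(x)|\le\sum_m(q|1-x|)^m\le2/\rho$. Hence $|u|\le4/\rho$ on $\mathbb D$.

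\emph{Continuation.} The polynomial $u(x)-\sum_{k<d}a_kx^k$ vanishes to order $d$ at $0$ and is bounded by $4/\rho+\Delta$ on $\mathbb D$. The M\"obius map
\[
\omega(x)=\frac{(2+\rho)x}{2\rho+(2-\rho)x}
\]
has real coefficients and sends $-\rho/2,0,1$ to $-1,0,1$, so it maps $\mathbb D$ onto the unit disk. By the maximum principle, our polynomial is at most $(4/\rho+\Delta)|\omega(x)|^d$ in modulus on $\mathbb D$. Since $0\le\omega(1-\eta)\le1-2\rho\eta/(2+\rho)\le e^{-\rho\eta/2}$, we obtain $u(1-\eta)\le(4/\rho)e^{-\rho\eta d/2}+2\Delta$. Substitute this into \eqref{eq:endpoint}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use two standard facts in both lower bounds. The first is Le Cam's two-point bound. Suppose that two instances have data distributions within total variation distance $1/2$, and that every assortment has regret at least $\Delta$ in one of the two. Then every rule has expected regret at least $\Delta/4$ in one of the two. The second is that, if $N_0Z\sim\mathrm{Binomial}(N_0,q)$, integrating Hoeffding's tail bound gives
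\begin{equation}\label{eq:moment}
\bbE(Z-q)^{2d}\le2\,d!/(2N_0)^d\le(d/N_0)^d .
\end{equation}

\emph{The two populations.} Let $N_0=N-1$ and $G=[N_0]$. Items in $G$ earn $1$, item $N$ earns $1/2$, and every nonempty assortment is feasible. Let $z(S)=|G\setminus S|/N_0$. For a number $y\in(0,q]$ chosen below, and in the notation of Lemma~\ref{lem:blaschke}, put
\[
g(z)=\sum_{m\ge0}g_mz^m=\frac{(1-z)\,b_y(z)^d}{8\|b_y^d\|_1}.
\]
Then $\|g\|_1\le1/4$, $g(1)=0$ and $g_0\ge\rho^{1/4}y^d/(24\sqrt d)$. Let $c_1=\frac12-\sum_{m\ge1}|g_m|\ge\frac14$, and define
\[
F_\pm(z)=\frac12+c_1z+\sum_{m\ge1}|g_m|z^m\mp g(z).
\]
These are probability generating functions whose coefficients of $1$ and $z$ are at least $1/4$. Hence $F_\pm(z)\ge1/4$ and $1-F_\pm(z)\ge(1-z)/4$ on $[0,1]$.

A customer in population $\pm$ draws an integer $m$ from the law with generating function $F_\pm$, and then draws $m$ items independently and uniformly from $G$. She ranks item $N$ first, then the drawn items in order of first appearance, then $0$, and then the rest. If $N\notin S$, she buys nothing with probability $F_\pm(z(S))$, and by symmetry any purchase is uniform on $S$.

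Every assortment containing $N$ earns $1/2$. The best assortment without $N$ is $G$, which earns $1/2\pm g_0$. So $G$ is optimal for population $+$, $[N]$ is optimal for population $-$, and every assortment has regret at least $g_0$ in one of them.

\emph{The log.} Draw $S\cap G$ from a distribution $\nu_G$ under which each item is present with conditional probability at least $\rho$. Add item $N$ according to an independent fair coin. Conditioning on the coin gives witnesses for $G$ and for $[N]$, with $\gamma=1/2$. Each witness is supported on subsets of the assortment it covers, so $\cM_0=0$. The witnesses are product distributions if $\nu_G$ is.

Given $S$, the two choice distributions agree if $N\in S$ or $S=\emptyset$. Otherwise, with $z=z(S)$, their Kullback--Leibler divergence is at most
\[
\frac{(F_+(z)-F_-(z))^2}{F_-(z)(1-F_-(z))}\le\frac{64\,g(z)^2}{1-z}\le b_y(z)^{2d}\le\Big(\frac{z-y}\rho\Big)^{2d}.
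\]
Let $Z=z(S)$. By Pinsker's inequality and the two-point bound, every rule has expected regret at least $g_0/4$ in one population whenever
\begin{equation}\label{eq:indist}
n\,\rho^{-2d}\,\bbE(Z-y)^{2d}\le1/2 .
\end{equation}

\emph{Case (i).} Let $\nu_G$ include items independently with probability $\rho$, and take $y=q$. Then \eqref{eq:moment} gives \eqref{eq:indist}, and $g_0/4\ge\rho^{1/4}q^d/(96\sqrt d)$.

\emph{Case (ii).} Let $\nu_G$ be the same product distribution, conditioned on the number $X$ of missing items being at most $x_0=\lfloor qN_0(1-\frac1{2d})\rfloor$. Adding an item preserves this event, so \eqref{eq:flip} still holds. Take $y=x_0/N_0$. Since $qN_0\ge4d$, we have $y\ge q(1-\frac3{4d})$, and so $y^d\ge q^d/4$. For $1\le x\le x_0$,
\[
\frac{\bbP(X=x-1)}{\bbP(X=x)}=\frac{\rho x}{q(N_0-x+1)}\le\frac x{qN_0}\le e^{-1/(2d)} .
\]
Thus $\bbP(x_0-X\ge t)\le e^{-t/(2d)}$ for all $t\ge0$, and $\bbE(x_0-X)^{2d}\le(2d)!\,(2d)^{2d}\le(4d^2)^{2d}$. Since $Z=X/N_0$, this gives \eqref{eq:indist}. Finally, $g_0/4\ge\rho^{1/4}q^d/(384\sqrt d)$. \qed

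\subsection{Proof of Theorem~\ref{thm:lowermask}}

Let $N_0=N-2$, $G=[N_0]$ and $z(S)=|G\setminus S|/N_0$. Items in $G$ earn $0$, item $N-1$ earns $1$, and item $N$ earns $1/2$. Every nonempty assortment is feasible. Let $\pi_S$ be uniform on the subsets of $[N]$, so that it independently $(1,\frac12)$-covers every assortment.

With $h$ from Lemma~\ref{lem:stable}, let $g=h^k/\|h^k\|_1=\sum_mg_mz^m$. This polynomial has degree $11k$. A customer in population $\pm$ draws $m$ with probability $|g_m|$, and then draws $m$ items independently and uniformly from $G$. She ranks item $N$ first and the drawn items next, in order of first appearance. These are followed by item $N-1$ if $\pm g_m>0$, then by $0$, and then by the rest. At most $11k+2$ items are ranked above $0$, so $\cM_{11k+1}(s)=0$ for every $s$.

Assortments containing $N$ earn $1/2$. The best assortment without $N$ is $\{N-1\}$, which earns $(1\pm g(1))/2$. So every assortment has regret at least $g(1)/2=1/(2\|h^k\|_1)$ in one population.

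The two choice distributions differ only when $N\notin S$ and $N-1\in S$. In that case they differ by moving mass $|g(z(S))|$ between $N-1$ and $0$. On $[0,1]$ we have $|g(z)|\le|2z-1|^k$. By \eqref{eq:moment} and the Cauchy--Schwarz inequality, the data distributions are within total variation distance $n(4k/N_0)^{k/2}\le1/2$. The two-point bound gives expected regret at least $1/(8\|h^k\|_1)$, and Lemma~\ref{lem:stable} bounds this below by a universal constant. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The integer $d$ in Corollary~\ref{cor:sample} is $(1+o(1))d_\varepsilon$. Also, $\log(N/\rho)=(1+o(1))\log N$, and
\[
\log\big(96^4\Lambda^2/(\gamma\varepsilon^4)\big)=O(\log N+d_\varepsilon)=o(d_\varepsilon\log N).
\]
This proves all the upper bounds.

For the lower bounds in (i), fix $\eta\in(0,1)$ and take $d=\lfloor(1-\eta)d_\varepsilon\rfloor$ in Theorem~\ref{thm:lower}. The regret bound there eventually exceeds $\varepsilon$. Since $d=N^{o(1)}$, the condition $N-1\ge4d/q$ eventually holds, and the two thresholds on $n$ are $N^{(1-o(1))d}$ and $N^{(2-o(1))d}$. The classes only grow when $\gamma$ or $\rho$ decreases or $\ell$ increases. Letting $\eta\to0$ proves (i).

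The same argument gives the lower bound in (ii) when $\ell\le\log(1/\varepsilon)$. When $\ell>\log(1/\varepsilon)$, Theorem~\ref{thm:lowermask} with $k=\lfloor(\ell-1)/11\rfloor$ gives $N^{\Omega(\ell)}$. \qed

\section{Technical Lemmas}

For a power series $f(z)=\sum_mf_mz^m$, write $\|f\|_1=\sum_m|f_m|$.

\begin{lemma}\label{lem:blaschke}
For $y\in[0,1)$, let $b_y(z)=(y-z)/(1-yz)$. For every $d\ge1$,
\[
1\le\|b_y^d\|_1\le3\sqrt d\,(1-y)^{-1/4}.
\]
Moreover, the polynomial $P$ in \eqref{eq:P} satisfies $\sum_{m\ge0}q^mP(m)z^m=1-q^db_q(z)^d$. In particular, \eqref{eq:Perr} holds.
\end{lemma}

\begin{proof}
Let $f=b_y^d$. On the unit circle $|f|=1$, which gives the lower bound and $\sum_mf_m^2=1$. There we also have $|f'|=d|b_y'|$, where $b_y'(z)=-(1-y^2)/(1-yz)^2$. By Parseval's identity,
\[
\sum_mm^2f_m^2=d^2(1-y^2)^2\sum_{m\ge0}(m+1)^2y^{2m}=d^2\,\frac{1+y^2}{1-y^2}\le a^2,\qquad a:=\frac d{\sqrt{1-y}} .
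\]
By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{m\ge1}|f_m|\Big)^2\le\sum_{m\ge1}\frac1{a^2+m^2}\sum_{m\ge1}(a^2+m^2)f_m^2\le\frac\pi{2a}\cdot2a^2=\pi a .
\]
Since $a\ge1$, we get $\|f\|_1\le1+\sqrt{\pi a}\le3\sqrt a$.

For the identity, let $|z|\le1$ and $u=qz/(1-qz)$. Then $\sum_m\binom mk(qz)^m=(1+u)u^k$, so
\[
\sum_mq^mP(m)z^m=(1+u)\,\bbE\sum_{k<L}(-u)^k=1-\bbE(-u)^L=1-\big(q^2-(1-q^2)u\big)^d .
\]
Finally, $q^2-(1-q^2)u=q\,b_q(z)$. Comparing coefficients shows that the left side of \eqref{eq:Perr} equals $q^d\|b_q^d\|_1\le\zeta_d$.
\end{proof}

The next lemma is an instance of a classical stability criterion for difference schemes~\cite{thomee1965}. We include a proof.

\begin{lemma}\label{lem:stable}
Let $h(z)=(2z-1)\big(\frac{1+z}2\big)^{10}$. There is a universal constant $C$ such that $1\le\|h^k\|_1\le C$ for all $k\ge1$.
\end{lemma}

\begin{proof}
The lower bound follows from $h(1)=1$. For $|t|\le\pi$, let $\phi(t)=e^{-7\mathrm it}h(e^{\mathrm it})$ and $x=\sin^2(t/2)\ge t^2/\pi^2$. Then
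\[
|\phi(t)|^2=(1+8x)(1-x)^{10}\le e^{-2x}\le e^{-2t^2/\pi^2}.
\]
Since $h'(1)=7$, we have $\phi'(0)=0$, and so $|\phi'(t)|=O(|t|)$. It follows that $\int|\phi^k|^2=O(k^{-1/2})$ and $\int|(\phi^k)'|^2=O(k^{1/2})$. The Fourier coefficients $c_m$ of $\phi^k$ are the shifted coefficients of $h^k$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\|h^k\|_1^2\le\sum_{m\in\mathbb Z}\frac1{k+m^2}\sum_{m\in\mathbb Z}(k+m^2)c_m^2=O(k^{-1/2})\,O(k^{1/2}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:max}
Let $X_1,\dots,X_m$ be i.i.d., and let $(f_\sigma)_{\sigma\in\Sigma}$ be functions with $|f_\sigma|\le F$. Then
\[
\bbE\max_\sigma\Big|\frac1m\sum_{t=1}^mf_\sigma(X_t)-\bbE f_\sigma(X_1)\Big|\le3\sqrt{\Lambda\,\bbE F(X_1)^2/m}.
\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $\frac2m\bbE\max_\sigma|\sum_t\epsilon_tf_\sigma(X_t)|$, where the $\epsilon_t$ are independent random signs. Given the $X_t$, each sum is sub-Gaussian with variance proxy $V=\sum_tF(X_t)^2$. So the conditional expectation of the maximum is at most $\sqrt{2V\log(2|\Sigma|)}$. Now use Jensen's inequality and $\log(2|\Sigma|)\le\Lambda$.
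\end{proof}

\end{document}
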